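# UniTeam: Task-Independent Client Selection with Optimal Logarithmic Slowdown for Federated Learning on a Common Data Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated clients differ in validity, the chance that they report in time, and in utility, the amount they contribute. We determine what it costs in training rounds to merge the two into one score, and what can be achieved instead. In our model, clients query a common data oracle, utility counts local steps, and messages are unrestricted. Client outcomes are independent across clients and rounds, with known bounded laws.

For every pool we construct one fixed set of at most $K$ clients that reproduces the output distribution of any training algorithm under any adaptive policy selecting $K$ clients per round. The expected number of rounds grows by a factor $O(\log K)$, plus a delay independent of the horizon. No task-independent rule achieves $o(\log K)$ on all pools. In contrast, every task-independent rule that ranks clients by an individual score, or sees only one continuous function of validity and utility, loses a factor $\Omega(\sqrt K)$ on some pool, already for convex tasks. This is tight when each valid client has a fixed utility.

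For fixed utilities we also drop the oracle model and maximize a rank-weighted sum of delivered utilities with unknown nonincreasing weights. The optimal ratio is $(1+o(1))\ln K/\ln\ln K$, against $\sqrt K+O(1)$ for ranking rules.

## 1 INTRODUCTION

In federated learning (FL), a server trains a model in rounds and can engage only $K$ of its $N$ clients per round (McMahan et al., 2017). A selected client may miss the deadline, and those that meet it contribute different amounts. Following FedSUV (Anonymous), we call these two properties *validity* and *utility*.

Oort (Lai et al., 2021) and CU-CS (Shi et al., 2023) merge such quantities into one score. FedSUV argues that merging them slows training. It estimates them separately, deletes clients permanently, and selects near the Pareto front. Its regret analysis concerns an area in the validity–utility plane, which leaves open the two questions behind its design. Does every single score cost training rounds, and how many? Can a server discard clients for good without knowing what it will train?

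The difficulty is that the right trade-off depends on the task. Compare $K$ reliable clients taking one local step each with $K$ clients that take $\sqrt K$ steps but are valid with probability $1/K$. The first team collects $\sqrt K$ times more samples. The second performs on the order of $\sqrt K$ times more sequential steps. A general algorithm may need any mixture of the two and may change teams as it learns.

We answer both questions for clients that sample a common data distribution. Our method, UniTeam, chooses a fixed team that can take over the work of every other team, so it needs no surrogate for training progress.

Our contributions are as follows. First, UniTeam emulates every protocol with slowdown $O(\log K)$, up to an additive delay. This factor does not depend on the pool size, the range of validities and utilities, or the learning problem. Second, its order is optimal among task-independent rules. Third, for fixed utilities the best single score has worst-case slowdown $\Theta(\sqrt K)$, so keeping validity and utility apart gives an exponential improvement. Finally, we obtain sharp leading constants for a one-round version that assumes nothing about the clients' data.

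## 2 RELATED WORK

Earlier work falls into three groups: score-based selection, simultaneous optimization, and computation with unequal workers.

Score-based selection was formalized by Kleinberg & Raghu (2018), who gave constant-factor scores for the expected sum of the $h$ largest outcomes. Mehta et al. (2020), Sekar et al. (2021) and Lee et al. (2021) treat further objectives and constraints. These scores are tuned to a known objective. Multi-objective bandits also fix a criterion, such as hypervolume (Gutowski et al., 2026). Our selection is made before the task is known.

Simultaneous optimization seeks one solution for many objectives (Goel & Meyerson, 2006; Ibrahimpur & Swamy, 2021; Gupta et al., 2023). Theorem 5.6 belongs to this line and uses a linear relaxation known from hiring problems (Epstein & Ma, 2024). The universal restart strategy of Luby et al. (1993) is similar in spirit to our main theorem.

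For computation with many workers, optimal complexities are known for particular function classes and a given set of machines (Woodworth et al., 2018; 2021; Tyurin & Richtárik, 2023). Emulation by redundant assignment goes back to Kedem et al. (1990) and Kanellakis & Shvartsman (1992). Grouping machines by speed is standard in precedence-constrained scheduling (Chudak & Shmoys, 1999; Li, 2017). We borrow both ideas, together with exchange and minimax arguments from committee selection (Fain et al., 2018; Cheng et al., 2019). We know of no earlier task-independent guarantee against adaptive client selection better than the factor $K$ obtained by running everything on one client.

## 3 PROBLEM FORMULATION

**Clients.** The pool has $N\ge K\ge2$ clients. When selected, client $i$ has a *capacity* $X_i$, a bounded nonnegative integer random variable with mean $\mu_i>0$. Capacity zero means that the client is invalid. Capacities are independent across clients and rounds, and their laws are known. Put
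$$\Delta=\max_i\frac{\max X_i}{\mu_i}.$$
A *fixed-utility client* of type $(v,u)\in(0,1]\times[1,\infty)$ has capacity $\lfloor u\rfloor$ with probability $v$, and zero otherwise. For a pool of such clients, $\Delta=1/\min_i v_i$.

**Protocols.** We use the intermittent communication model (Woodworth et al., 2018). All clients call the same unknown *oracle*, an arbitrary Markov kernel from queries to answers. For example, it may return the gradient of the loss on a fresh sample.

In each round, a *protocol* uses its history and randomness to select at most $K$ clients and sends each a program. Client $i$ runs its program for $X_i$ adaptive oracle calls and reports the transcript. Capacities are independent of the oracle, and programs are padded with dummy calls so that they never stop early. Message sizes and all other computation are free.

**Definition 1.** A set $S$ of clients has *slowdown* $\rho$ and *delay* $b$ if, for every protocol $\Pi$ and horizon $T$, some protocol that selects only $S$ does the following for every oracle. It stops after at most $\rho T+b$ rounds in expectation, and its output has the same law as the $T$-round transcript of $\Pi$.

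**Definition 2.** A selection rule is *task-independent* if its choices depend only on the pool, the horizon, past capacities and its own randomness. For fixed-utility clients we distinguish two kinds.

- A *ranking rule* gives each client, in each round, an independent score whose law depends only on $K$ and the client's type. It selects the $K$ highest scores, breaking ties uniformly. Deterministic scores are a special case.
- A *scalar rule* fixes a continuous real function $\sigma$. It receives only the values $\sigma(v_i,u_i)$, in uniformly random order, and makes all its selections from this list in any way.

**Definition 3.** A *task* is a distribution over oracles together with a success criterion. A rule *loses a factor* $\rho$ on a pool if, for all sufficiently large $T$, there is a task with two properties:

- some protocol solves it in $T$ rounds with probability at least $3/4$;
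- every protocol following the rule solves it in $\lfloor\rho T\rfloor$ rounds with probability at most $1/4$.

By Markov's inequality, a set with slowdown $\rho/3$ and finite delay does not lose a factor $\rho$. Our upper and lower bounds are therefore directly comparable.

## 4 UNITEAM: FRAMEWORK DESIGN

The team is a union $S=\mathcal A\cup\mathcal B\cup\mathcal L$ of three sets, each of size at most $k=\lfloor K/3\rfloor$. We describe them in §4.1–§4.3 and the emulation in §4.4. Here $K$ exceeds an absolute constant. For smaller $K$, the client with the largest mean suffices.

### 4.1 FIXING THE SCALE

Let $\mathcal A$ consist of the $k$ clients with the largest means, and set
$$W=\sum_{i\in\mathcal A}\mu_i,\qquad s=W/K.\tag{1}$$
Any $K$ clients have total mean at most $4W$. Call a positive capacity *short* if it is at most $s$, *medium* if it lies in $(s,W]$, and *long* otherwise.

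### 4.2 COVERING MEDIUM CAPACITIES

For integers $a\ge0$, define the *band* $I_a=[2^a,2^{a+1})\cap(s,W]$. At most $q=\lceil\log_2K\rceil+1$ bands are nonempty. Write $p_{ia}=\mathbb P(X_i\in I_a)$ and $\Lambda_a=\sum_{i\in\mathcal B}p_{ia}$. With $0/0=0$, we choose $\mathcal B$ so that
$$\sum_a\frac{p_{ja}}{\Lambda_a}\le\frac{8q}{K}\qquad\text{for all }j\notin\mathcal B.\tag{2}$$

### 4.3 COVERING LONG CAPACITIES

Long capacities can occupy arbitrarily many dyadic scales, so they cannot be covered scale by scale. Instead, define
$$R(x)=s+\sum_{i\in\mathcal L}\mathbb E[X_i;\,W<X_i\le x].$$
This quantity will bound from below, up to a constant, the rate at which the team advances a sequence of $x>W$ calls. We choose $\mathcal L$ so that every set $S'$ of at most $K$ clients outside $\mathcal L$ satisfies
$$\sum_{j\in S'}\mathbb E\left[\frac{X_j}{R(X_j)};\,X_j>W\right]\le16\ln(K+1).\tag{3}$$
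Lemma B.4 shows that $\mathcal B$ and $\mathcal L$ exist. For fixed utilities they are found by sorting, as in Appendix A.

### 4.4 EMULATION PROCESS

**Serializing.** Suppose long capacities supply at least half of the total mean of $\mathcal A$. The server then draws all randomness of $\Pi$, including its simulated capacities, in advance. This turns the whole run into one sequential program. In each real round, every member of $\mathcal A$ continues the program from its current state, and the server keeps the report of the member with the largest capacity.

**Replacing.** Otherwise, the server emulates one round of $\Pi$ at a time. Selected clients that belong to $S$ run their programs in one real round. For every other selected client $j$, the server draws $X_j$ itself and calls the first $X_j$ steps of that program a *job*. The team completes the short, medium and long jobs in three successive phases. A job moves between clients by passing on its transcript.

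## 5 THEORETICAL RESULTS

We first analyze UniTeam, then single scores, and then the one-round problem. All proofs are in Appendix B.

### 5.1 UNIVERSALITY ANALYSIS

**Theorem 5.1.** *There is an absolute constant $C$ such that every pool in the model of Section 3 contains a set of at most $K$ clients with slowdown $C\ln K$ and delay $4\Delta$. For fixed-utility clients, it can be found with $O(N\log N)$ arithmetic operations and comparisons.*

All other clients can thus be deleted permanently before the task is known. Part of the argument also applies to clustered data.

**Theorem 5.2.** *Suppose instead that the clients form $G$ known groups, each with its own oracle. If all capacities are at most $U$ and $K\ge2G(1+\log_2U)$, then some set of $K$ clients has slowdown $O(G\log(2U)+\log K)$ and delay zero.*

The logarithm in Theorem 5.1 is necessary, even for rules that change their team over time.

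**Theorem 5.3.** *There is an absolute constant $c>0$ such that, for all large $K$:*

1. *on some fixed-utility pool, every task-independent rule loses a factor $c\ln K$;*
2. *on some fixed-utility pool with all validities at least $1/K$, every task-independent rule loses a factor $c\ln K/\ln\ln K$.*

The tasks in this proof are artificial oracle problems, and the first part uses validities as small as $K^{-\Theta(\log K)}$.

### 5.2 COST OF A SINGLE SCORE

**Theorem 5.4.** *Let $2\le M\le K$. Every ranking rule and every scalar rule loses a factor $\sqrt M/400$ on some fixed-utility pool with two types and all validities at least $1/M$. The tasks can be taken to be Gaussian mean estimation or Lipschitz convex minimization.*

Taking $M=K$ gives $\Omega(\sqrt K)$. The proof also shows that ranking by $vu$, or by $u$ alone, loses a factor $\Omega(K)$. A capped product attains the optimal order.

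**Theorem 5.5.** *In every fixed-utility pool, any $K$ clients with the highest values of*
$$\sigma^*(v,u)=u\min\{v,K^{-1/2}\}$$
*have slowdown $O(\sqrt K)$ and delay $4\Delta$.*

### 5.3 RANK-WEIGHTED UTILITY

We now drop the oracle model. Client $i$ independently delivers utility $u_i$ with probability $v_i$, and zero otherwise. The utility may measure any kind of contribution.

Let $F_h(S)$ be the expected sum of the $h$ largest utilities delivered by $S$, and let $\mathrm{OPT}_h=\max_{|S|\le K}F_h(S)$. The additive objective of FedSUV is $F_K$. The *ratio* of a random set $S$ of at most $K$ clients is
$$\max_{1\le h\le K}\frac{\mathrm{OPT}_h}{\mathbb E F_h(S)}.$$
This is its worst approximation ratio over all sums of the sorted utilities with nonnegative nonincreasing weights, since those objectives are the nonnegative combinations of the $F_h$.

**Theorem 5.6.** *For fixed-utility pools:*

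1. *the optimal worst-case ratio of a ranking rule lies in $[\sqrt K,\sqrt K+4]$;*
2. *the optimal worst-case ratio of an unrestricted randomized rule is $(1+o(1))\ln K/\ln\ln K$ as $K\to\infty$, and a polynomial-time rule attains this bound.*

## 6 CONCLUSIONS

For clients with a common data distribution, choosing a team before seeing the task costs a factor $\Theta(\log K)$ in rounds in the worst case. For fixed utilities, choosing it by one score costs $\Theta(\sqrt K)$. This gives a precise form to the thesis of FedSUV.

The results assume known, independent capacity laws, and the constants are not optimized. The emulation changes the local programs, so it gives no guarantee for an unmodified algorithm run on the fixed team. Learning the laws online, limiting message sizes and allowing general data heterogeneity are not treated here.

## REFERENCES

Anonymous. FedSUV: Validity and utility-guided client selection for federated learning. Manuscript.

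Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. *EC*, 2019.

F. Chudak and D. Shmoys. Approximation algorithms for precedence-constrained scheduling problems on parallel machines that run at different speeds. *Journal of Algorithms*, 1999.

B. Epstein and W. Ma. Selection and ordering policies for hiring pipelines via linear programming. *Operations Research*, 2024.

B. Fain, K. Munagala, and N. Shah. Fair allocation of indivisible public goods. *EC*, 2018.

A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 2006.

S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230, 2023.

N. Gutowski, F. Chhel, A. Letard, and S. Lamprier. Top-$k$ Pareto bandits: Hypervolume regret for multi-objective slate selection. arXiv:2607.26273, 2026.

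S. Ibrahimpur and C. Swamy. A simple approximation algorithm for vector scheduling and applications to stochastic min-norm load balancing. arXiv:2111.07244, 2021.

P. Kanellakis and A. Shvartsman. Efficient parallel algorithms can be made robust. *Distributed Computing*, 1992.

Z. Kedem, K. Palem, and P. Spirakis. Efficient robust parallel computations. *STOC*, 1990.

J. Kleinberg and M. Raghu. Team performance with test scores. *ACM Transactions on Economics and Computation*, 2018.

F. Lai, X. Zhu, H. Madhyastha, and M. Chowdhury. Oort: Efficient federated learning via guided participant selection. *OSDI*, 2021.

D. Lee, M. Vojnovic, and S.-Y. Yun. Test score algorithms for budgeted stochastic utility maximization. arXiv:2012.15194, 2021.

S. Li. Scheduling to minimize total weighted completion time via time-indexed linear programming relaxations. *FOCS*, 2017.

M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.

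B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

A. Mehta, U. Nadav, A. Psomas, and A. Rubinstein. Hitting the high notes: Subset selection for maximizing expected order statistics. *NeurIPS*, 2020.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

S. Sekar, M. Vojnovic, and S.-Y. Yun. A test score-based approach to stochastic submodular optimization. *Management Science*, 2021.

F. Shi, W. Lin, L. Fan, X. Lai, and X. Wang. Efficient client selection based on contextual combinatorial multi-arm bandits. *IEEE Transactions on Wireless Communications*, 2023.

A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.

B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

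B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

## A THE PSEUDOCODE OF UNITEAM

**Algorithm 1** UniTeam for fixed-utility clients and large $K$

1. Replace each $u_i$ by $\lfloor u_i\rfloor$ and set $\mu_i=v_iu_i$.
2. Compute $\mathcal A$, $W$ and $s$ as in Eq. (1).
3. In each band, add to $\mathcal B$ the $\lfloor k/q\rfloor$ most valid clients whose utility lies in that band, or all of them if there are fewer.
4. Set $r=s$ and scan the clients with $u_i>W$ in increasing order of utility. Whenever $\mu_i\ge12r\ln K/K$, add $i$ to $\mathcal L$ and increase $r$ by $\mu_i$.
5. Return $\mathcal A\cup\mathcal B\cup\mathcal L$.

## B PROOFS OF THEORETICAL RESULTS

Let $H_n$ be the $n$-th harmonic number, so $H_n-H_{n-D}\ge D/n$. We use four elementary facts.

**(F1)** If independent events have probabilities summing to at least $\lambda$, one of them occurs with probability at least $1-e^{-\lambda}\ge\lambda/(1+\lambda)$.

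**(F2)** Let $Y_i$ be independent, each either zero or greater than $W$, with $\sum_i\mathbb EY_i\le W$. Then $\mathbb E\max_iY_i\ge\frac12\sum_i\mathbb EY_i$. Indeed, the number $J_i$ of nonzero variables other than $Y_i$ has mean at most one. Since $\max_iY_i\ge\sum_iY_i/(1+J_i)$, independence and Jensen's inequality give the claim.

**(F3)** If a nonnegative potential falls by at least $c$ in conditional expectation in every round before a process ends, the expected duration is at most the expected initial potential divided by $c$.

**(F4)** Let $Y_t\in[0,y]$ be identically distributed, each independent of the past. Suppose that in round $t$ a sequence of $x$ calls either finishes or advances by at least $Y_t$. Its expected completion time is at most $(\mathbb Ex+y)/\mathbb EY_1$. This is Wald's identity, since the $Y_t$ up to completion sum to at most $x+y$.

**Exactness of the emulation.** In every procedure below, the server chooses which copy of a segment to keep using only capacities, assignments and client indices. It never uses the answers within that segment. Given the previously kept calls, each kept answer therefore has the law of a fresh oracle answer. Real and simulated capacities have the prescribed independent laws. By induction, the assembled transcript has the law of the transcript of $\Pi$. It remains to count rounds.

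**Lemma B.1.** *Suppose $\mathcal A$ has total mean $W$ and $\sum_{i\in\mathcal A}\mathbb E[X_i;X_i>W]\ge W/2$. If every $K$ clients have total mean at most $\kappa W$, then $\mathcal A$ has slowdown $4\kappa$ and delay $4\Delta$.*

*Proof.* The serialized run has at most $\kappa WT$ calls in expectation. In each round it finishes or advances by $Y=\max_{i\in\mathcal A}X_i\le\Delta W$. By (F2), $\mathbb EY\ge W/4$. Apply (F4). ∎

**Lemma B.2.** *If $\sum_{i\in\mathcal A}\mathbb E[X_i;s\le X_i\le W]\ge W/6$, then $\mathcal A$ completes $n$ jobs of length at most $s$ in at most $12sn/W+7H_n$ expected rounds.*

*Proof.* When $n$ jobs are pending, give them to each client in an independent uniformly random order, and discard partial executions. A client with capacity $x\in[s,W]$ completes a given job with probability at least
$$\min\{1,\lfloor x/s\rfloor/n\}\ge\frac{x}{2sn+W}.$$
By (F1), each job is completed with probability at least $W/(12sn+7W)$. Completing $D$ jobs reduces $12sn/W+7H_n$ by at least $D(12sn+7W)/(nW)$. The expected reduction is thus at least one, and (F3) applies. ∎

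**Lemma B.3.** *If Eq. (2) holds with right-hand side $\theta$, then $\mathcal B$ completes the medium jobs of one simulated round in at most $20K\theta+5H_{4K}$ expected rounds.*

*Proof.* Bands with $\Lambda_a=0$ contain no jobs and can be ignored. Cut each job in band $a$ into at most four consecutive pieces of at most $\max\{1,2^{a-1}\}$ calls.

In every round, each member of $\mathcal B$ independently chooses a uniformly random pending job from each band that has one. It runs the next piece of each chosen job, in increasing order of $a$. The piece lengths for bands $0,\dots,a$ sum to at most $2^a$. Hence a member whose capacity lies in $I_a$ completes its piece from band $a$.

Suppose band $a$ has $n>0$ pending jobs and $Z_a\le4n$ pending pieces. By (F1), $Z_a$ falls in expectation by at least
$$\frac{n\Lambda_a}{n+\Lambda_a}\ge\frac{\min\{Z_a,\Lambda_a\}}5.$$
Let $Z=\sum_aZ_a$ and $\Psi=\sum_aZ_a/\Lambda_a+H_Z$. If some $Z_a\ge\Lambda_a$, the first term falls by at least $1/5$ in expectation. Otherwise $Z$ falls by at least $Z/5$ in expectation, so the second term falls by at least $1/5$. Neither term ever increases.

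The jobs come from at most $K$ clients outside $\mathcal B$, so initially $\mathbb E\Psi\le4K\theta+H_{4K}$. Apply (F3). ∎

**Lemma B.4.** *For all large $K$, there are sets $\mathcal B$ and $\mathcal L$ of size at most $k$ satisfying Eqs. (2) and (3). For fixed utilities, Algorithm 1 finds such sets.*

*Proof.* Take $K$ so large that $12\ln K\le K$ and
$$k\ge\max\{K/4,\;2q,\;K/8+1+\log_2(K+1)\}.$$

*The set $\mathcal B$.* Ignore bands that no client can reach, and choose $k$ clients maximizing $\prod_a\Lambda_a$. The maximum is positive because $k\ge q$. The shares $e_i=\sum_ap_{ia}/\Lambda_a$ of the members sum to at most $q$, so some member $i$ has $e_i\le q/k\le1/2$. Exchanging $i$ for any $j\notin\mathcal B$ cannot increase the product. Thus
$$1\ge\prod_a\left(1-\frac{p_{ia}}{\Lambda_a}+\frac{p_{ja}}{\Lambda_a}\right)
\ge\prod_a\left(1-\frac{p_{ia}}{\Lambda_a}\right)\left(1+\frac{p_{ja}}{\Lambda_a}\right)
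\ge(1-e_i)(1+e_j).$$
It follows that $e_j\le2q/k\le8q/K$.

*The set $\mathcal L$.* For $y,z\in[0,1]^N$ with $\sum_i y_i\le K/8$ and $\sum_i z_i\le K$, define
$$R_y(x)=s+\sum_iy_i\mathbb E[X_i;W<X_i\le x],\qquad
\Phi(z,y)=\sum_jz_j\mathbb E\left[\frac{X_j}{R_y(X_j)};X_j>W\right].$$
Since $K/8\le k$, we have $s\le R_y\le s+W=(K+1)s$. For $y=z/8$, summing over integers $x$ gives
$$\Phi(z,y)=8\sum_{x>W}\frac{R_y(x)-R_y(x-1)}{R_y(x)}\le8\ln(K+1).$$
The function $\Phi$ is continuous, linear in $z$ and convex in $y$. By the minimax theorem, a single $y$ satisfies $\Phi(z,y)\le8\ln(K+1)$ for all $z$.

For each integer $b\ge1$ such that $R_y$ reaches $2^bs$, let $x_b$ be the first integer at which it does. The polytope
$$\Big\{y'\in[0,1]^N:\ \sum_iy_i'\le K/8,\quad R_{y'}(x_b)\ge2^bs\text{ for all such }b\Big\}$$
contains $y$. Any vertex has at most $1+\log_2(K+1)$ fractional coordinates, so its support $\mathcal L$ has size at most $k$. If $2^bs\le R_y(x)<2^{b+1}s$ with $b\ge0$, then $R(x)\ge2^bs$. Hence $R\ge R_y/2$, which gives Eq. (3).

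*Algorithm 1.* A medium client $j\notin\mathcal B$ in band $a$ satisfies $v_j/\Lambda_a\le1/\lfloor k/q\rfloor\le8q/K$. A long client $j\notin\mathcal L$ satisfies $\mu_j/R(u_j)<12\ln K/K$, because $R(u_j)$ is at least the value of $r$ when $j$ was scanned. These bounds give Eqs. (2) and (3).

Finally, each addition to $\mathcal L$ multiplies $r$ by at least $1+12\ln K/K$. After $k$ additions we would have $r\ge sK^{3/2}$. But any $k$ means sum to at most $W$, so $r\le s(K+1)$ at that point. Therefore $|\mathcal L|<k$. ∎

**The proof of Theorem 5.1.** For bounded $K$, serialize the run on the client with the largest mean. By (F4), this gives slowdown $K$ and delay $\Delta$.

For large $K$, if $\sum_{i\in\mathcal A}\mathbb E[X_i;X_i>W]\ge W/2$, apply Lemma B.1 with $\kappa=4$. Otherwise, since capacities below $s$ contribute at most $ks\le W/3$,
$$\sum_{i\in\mathcal A}\mathbb E[X_i;s\le X_i\le W]\ge W/6.\tag{4}$$
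Fix a simulated round and condition on its selected set. By Lemma B.2, the short jobs take at most $12+7H_K$ expected rounds. By Lemma B.3, the medium jobs take at most $160q+5H_{4K}$.

Process the long jobs one at a time. For a job of length $x>W$, all members of $\mathcal A\cup\mathcal L$ continue it, and the server keeps the longest continuation. The job finishes or advances by at least
$$Y=\max_{i\in\mathcal A\cup\mathcal L}\min\{X_i,x\}.$$
By Eq. (4) and (F1), some member of $\mathcal A$ has capacity in $[s,W]$ with probability at least $1/7$. Also, (F2) applies to the variables $X_i\mathbf 1\{W<X_i\le x\}$ for $i\in\mathcal L$, because $|\mathcal L|\le k$. Consequently,
$$\mathbb EY\ge\max\left\{\frac s7,\frac{R(x)-s}{2}\right\}\ge\frac{R(x)}9.$$
By (F4), this job takes at most $18x/R(x)$ expected rounds. By Eq. (3), all long jobs together take at most $288\ln(K+1)$.

Adding the one round for selected team members gives $O(\log K)$ expected real rounds per simulated round. Sum over the $T$ rounds. The running time of Algorithm 1 is dominated by sorting. ∎

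**The proof of Theorem 5.2.** Treat each pair consisting of a group and an interval $[2^a,2^{a+1})$ as a band. There are at most $q=G(1+\lfloor\log_2U\rfloor)\le K/2$ relevant bands, and every job lies in one. The exchange argument of Lemma B.4, with $K$ in place of $k$, gives a set satisfying Eq. (2) with right-hand side $2q/K$. The proof of Lemma B.3 applies when each member works only on its own group's bands. The slowdown is at most $1+40q+5H_{4K}$. ∎

The next pool is used for both Theorem 5.3 and Theorem 5.6.

**Lemma B.5.** *For large $K$, there is a pool with $K$ copies of each of $m=(1+o(1))\ln K/\ln\ln K$ types $(v_j,u_j)$, where each $h_j=Kv_j$ is an integer of size at least $\ln K$, with the following property. Every random set $S$ of at most $K$ clients satisfies $\mathbb EF_{h_j}(S)\le(1+o(1))h_ju_j/m$ for some $j$.*

*Proof.* Let $\alpha=\lceil\ln\ln K\rceil$, $\beta=\lceil\alpha\ln K\rceil$ and $m=\lfloor\ln K/\ln\beta\rfloor$. For $1\le j\le m$, take $v_j=\beta^j/K$ and $u_j=K(\alpha/\beta)^j$. Then $u_j\ge1$ and $h_ju_j=K\alpha^j$.

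Let $Kw_l$ be the expected number of type-$l$ clients in $S$. Bound the contribution of types $l\le j$ by their total mean. Each remaining client delivers at most $u_j\alpha/\beta$. Thus
$$\frac{\mathbb EF_{h_j}(S)}{h_ju_j}\le\sum_{l\le j}w_l\alpha^{l-j}+\frac\alpha\beta.$$
The right-hand sides sum over $j$ to at most $\alpha/(\alpha-1)+m\alpha/\beta=1+o(1)$. ∎

**The proof of Theorem 5.3.** A finite directed acyclic graph defines a task as follows. Each node has an independent uniform key in $[0,1]$. A call names a node and guesses the keys of all its parents. It returns the node's key if the guesses are correct, and nothing otherwise. The goal is to output all keys.

An unseen key is guessed with probability zero. Almost surely, therefore, a client learns a key only if each parent key was known to the server at the start of the round or was learned earlier in that round by the same client.

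*Part 1.* Let $m=\lfloor\frac12\log_2K\rfloor$. The pool has $K$ copies of type $0$, which is $(1,1)$, and $K$ copies of each type
$$(v_j,u_j)=\big(K^{-j-1},(2K)^j\big),\qquad1\le j\le m.$$
The graph $G_j$ has $n_j=\lfloor T/(3K^j)\rfloor$ stages. Each stage consists of a layer of $K^{j+1}$ nodes followed by a path of $u_j$ nodes. All nodes of the layer are parents of the first path node. The last path node is the parent of every node in the next layer.

A protocol can finish a layer in $K^j$ rounds using type $0$. It can then finish the path in at most $K^j+1$ expected rounds using type $j$, by (F1). By the law of large numbers, it solves $G_j$ within $T$ rounds with probability tending to one.

Now run a task-independent rule for $T'=\lfloor\rho T\rfloor$ rounds. Let $w_l$ be the expected fraction of the $KT'$ slots given to type $l$. These fractions do not depend on $j$. We count newly learned path nodes of $G_j$.

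All type-$0$ clients together learn at most one per round. A valid client of type $l\ge1$ learns at most $u_l$. It also learns at most $u_j(1+u_l/K^{j+1})$, because between any two paths on which it progresses it must complete a whole layer by itself. Use the first bound for $l\le j$ and the second for $l>j$. The expected total is at most
$$2^jT'\left[2^{-j}+\sum_{1\le l\le j}w_l2^{l-j}+\sum_{l>j}w_l\left(K^{j-l}+\frac{2^l}K\right)\right].$$
The brackets sum over $j$ to at most $1+2+2m/\sqrt K\le5$, so one is at most $5/m$. Solving the corresponding task requires $n_ju_j=(1-o(1))2^jT/3$ path nodes as $T\to\infty$. By Markov's inequality, the success probability is at most $15\rho/m+o(1)$. Take $\rho=m/61$.

*Part 2.* Use the pool of Lemma B.5 and put $\rho=m/40$. Apply the lemma to the set selected in a uniformly random one of the first $\lfloor\rho T\rfloor$ rounds, obtaining an index $j$. Take $h_j$ disjoint paths, each of length $\lfloor Tu_j/8\rfloor$.

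A protocol can assign $\lfloor K/h_j\rfloor\ge K/(2h_j)$ clients of type $j$ to each path. By (F1), each unfinished path then finishes or advances by at least $u_j/2$ with probability at least $1/3$ per round. All paths finish within $T$ rounds with probability tending to one.

Under the rule, the progress on each path in a round is that of a single client. The total progress is therefore at most the sum of the $h_j$ largest capacities. Lemma B.5 and Markov's inequality bound the success probability by $(8+o(1))\rho/m<1/4$ for large $K$ and $T$. ∎

We next prove three lemmas for the single-score lower bound.

**Lemma B.6.** *Fix a ranking rule, two types and $\varepsilon>0$. There is a pool with $K$ clients of one type and at least $K$ of the other in which at most $\varepsilon$ clients of the first kind are selected per round in expectation.*

*Proof.* Append a uniform tie-breaker and apply the quantile transform of the average of the two score laws. We may then assume that both laws have continuous distribution functions. Choose a threshold at which the larger of the two upper-tail probabilities equals $\min\{\varepsilon,1\}/(2K)$.

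Take $K$ clients of the type with the smaller tail. Take so many of the other type that at least $K$ of them exceed the threshold except with probability $\varepsilon/(2K)$. Each of the former clients is selected with probability at most $\varepsilon/K$. ∎

The following bound is known (Nemirovski, 1994; Woodworth et al., 2018). We include the proof of the form we need.

**Lemma B.7.** *For all $D,K\ge1$, there is a distribution over 1-Lipschitz convex functions on a Euclidean unit ball with the following property. Every algorithm making $D$ batches of at most $K$ first-order calls in the ball has error at least $1/(2\sqrt{D+1})$ with probability at least $0.9$.*

*Proof.* Let $a_1,\dots,a_{D+1}$ be independent uniform unit vectors in dimension $d$, and let $\delta=(D+1)^{-3/2}/4$. Define $f(w)=\max_l(\langle a_l,w\rangle-l\delta)$. The oracle returns the value and the first maximizing vector.

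Consider a modified run in which batch $t$ is answered using only the terms $l\le t$. Regard the output as batch $D+1$. The points of batch $t$ are independent of $a_t,\dots,a_{D+1}$. As $d\to\infty$, with probability tending to one uniformly over algorithms, every point $w$ of every batch $t$ satisfies $|\langle a_l,w\rangle|<\delta/2$ for all $l\ge t$.

On this event term $t$ exceeds all later terms, so the modified run equals the true run. Its output has value at least $-(D+3/2)\delta\ge-3/(8\sqrt{D+1})$. The unit vector in direction $-\sum_la_l$ has value at most $-(1-o(1))/\sqrt{D+1}$ with probability tending to one. Take $d$ large. ∎

**Lemma B.8.** *Suppose a pool has $K$ good clients of type $(v,u)$ with $v\ge1/K$. Suppose either that all other clients have utility at most $u/\gamma$, or that they all have validity–utility product at most $vu/\gamma$. A task-independent rule selecting at most $1/\gamma$ good clients per round in expectation loses a factor $\rho=\gamma/400$ on one of the two task families in Theorem 5.4.*

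*Proof.* Selections and capacities are independent of the oracle, so we may condition on them. All limits below are as $T\to\infty$.

In the first case, let $n=\lfloor Tu/4\rfloor$ and $D=\lfloor n/5\rfloor$. The task is to reach error $1/\sqrt n$ on the functions of Lemma B.7. The good team advances a sequential program by at least $u/2$ with probability at least $1-1/e$ per round. With probability tending to one it completes $n$ projected subgradient steps, which suffice.

Under the rule, a round with largest capacity $y$ amounts to $y$ batches. The expected number of batches is at most $2\rho Tu/\gamma=Tu/200$, so it exceeds $D$ with probability at most $0.1+o(1)$. Since $4(D+1)<n$, the success probability is at most $0.2+o(1)$.

In the second case, let $n=\lfloor TKvu/4\rfloor$ and $\vartheta\sim\mathcal N(0,1)$. Each call returns a fresh sample from $\mathcal N(\vartheta,1)$, and the task is to estimate $\vartheta$ within $2/\sqrt n$. The good team collects $n$ samples with probability tending to one, so it succeeds with probability at least $0.95-o(1)$.

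Under the rule, the total capacity $n'$ satisfies $\mathbb En'\le2\rho TKvu/\gamma=(1+o(1))n/50$. Given all $n'$ samples, the posterior is normal with variance $1/(1+n')$. The success probability is therefore at most
$$\frac4{\sqrt{2\pi}}\,\mathbb E\sqrt{\frac{1+n'}n}\le\frac{1.6}{\sqrt{50}}+o(1)<\frac14.\qquad∎$$

**The proof of Theorem 5.4.** Let $\gamma=\sqrt M$.

For a ranking rule, use the types $(1,1)$ and $(1/M,\sqrt M)$. The first has $\gamma$ times the product of the second, and the second has $\gamma$ times the utility of the first. Apply Lemma B.6 with $\varepsilon=1/\gamma$. Whichever type is rarely selected serves as the good type in Lemma B.8.

For a scalar rule, consider the types with $\sqrt M\le u\le M$ and $1\le vu\le\sqrt M$. Their validities lie in $[1/M,1]$. In the coordinates $(\ln u,\ln(vu))$ they form a square of side $\ln\gamma$. By the intermediate value theorem, $\sigma$ agrees at two antipodal points of its boundary. One of these types exceeds the other by a factor $\gamma$ in $u$ or in $vu$.

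Take $K$ clients of this good type and $N-K$ of the other, with $N\ge\gamma K^2$. All reported values coincide, so the rule selects at most $K^2/N\le1/\gamma$ good clients per round in expectation. Lemma B.8 applies.

Finally, ranking by $vu$ prefers $(1,1)$ to $(1/K,K/2)$, and ranking by $u$ prefers $(1/K,2)$ to $(1,1)$. In both cases Lemma B.8 applies with $\gamma=K/2$. ∎

**The proof of Theorem 5.5.** Let $S$ be the selected set and $\tau$ its smallest score. Then:

- every member has $v_iu_i\ge\tau$ and $u_i\ge\tau\sqrt K$;
- every other client has $v_ju_j\le\tau$ or $u_j\le\tau\sqrt K$.

Put $W=\sum_{i\in S}\mu_i\ge K\tau/2$ and $s=\max\{1,\lfloor\tau\sqrt K\rfloor\}\ge\tau\sqrt K/2$. Every valid member has capacity at least $s$. Any $K$ clients have total mean at most $W+K^{3/2}\tau\le3\sqrt K\,W$.

If capacities above $W$ supply half of the total mean of $S$, Lemma B.1 proves the theorem. Otherwise $\sum_{i\in S}\mathbb E[X_i;s\le X_i\le W]\ge W/2$, and we emulate round by round.

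Concatenate the jobs of outsiders with $v_ju_j\le\tau$. Their expected total length is at most $K\tau$. By (F1), some member is valid with probability at least $1/3$ in each round. By (F4), these jobs take at most $3(K\tau/s+1)\le6\sqrt K+3$ expected rounds.

The remaining jobs have length at most $s$, and they exist only if $\tau\sqrt K\ge1$. In that case $s\le\tau\sqrt K$, and Lemma B.2 completes them in at most $24\sqrt K+7H_K$ expected rounds. ∎

**The proof of Theorem 5.6.** *Part 1, lower bound.* Apply Lemma B.6 to the types $(1,1)$ and $(v,1/(v\sqrt K))$, with $v$ small.

If the first type is rarely selected, then $\mathbb EF_K(S)\le\sqrt K+\varepsilon$, whereas $\mathrm{OPT}_K=K$. If the second is rarely selected, then $\mathbb EF_1(S)\le1+\varepsilon$, whereas
$$\mathrm{OPT}_1\ge\frac{1-(1-v)^K}{v\sqrt K}.$$
The last expression tends to $\sqrt K$ as $v\to0$. Let $v$ and $\varepsilon$ tend to zero.

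*Part 1, upper bound.* Select $S$ by $\sigma^*$, with smallest score $\tau$. Reduce each member's validity to $\tau/u_i\le\min\{v_i,K^{-1/2}\}$, which can only decrease $F_h(S)$. When $J\ge1$ members are valid, the $h$ largest utilities carry at least a fraction $h/(h+J-1)$ of the total. Conditioning on each member being valid and applying Jensen's inequality gives
$$F_h(S)\ge\frac{K\tau h}{h+\sqrt K}.$$
Every outsider has $vu\le\tau$ or $u\le\tau\sqrt K$, so $\mathrm{OPT}_h\le F_h(S)+K\tau+h\tau\sqrt K$. Hence
$$\frac{\mathrm{OPT}_h}{F_h(S)}\le3+\frac h{\sqrt K}+\frac{\sqrt K}h\le\sqrt K+4.$$

*Part 2, lower bound.* In the pool of Lemma B.5, the number of valid clients among $K$ copies of type $j$ has mean $h_j$ and variance at most $h_j$. Thus $\mathrm{OPT}_{h_j}\ge u_j(h_j-\sqrt{h_j})$. The lemma gives a ratio of at least $(1-o(1))m$.

*Part 2, upper bound.* Define
$$\mathrm{LP}_h=\max\Big\{\sum_iv_iu_ix_i:\ x\in[0,1]^N,\ \sum_ix_i\le K,\ \sum_iv_ix_i\le h\Big\}.$$
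Then $\mathrm{LP}_h\ge\mathrm{OPT}_h$. To see this, take an optimal set and let $x_i$ be the probability that its member $i$ is among the top $h$ valid members, given that $i$ is valid. Break ties by index, and put $x_i=0$ outside the set.

Set
$$B=\left\lceil\frac{\ln K}{(\ln\ln K)^2}\right\rceil,\qquad
r=\left\lceil\frac{\ln K}{\ln B}\right\rceil,\qquad
p=\frac{1-K^{-1/3}}r.$$
For $l=1,\dots,r$, let $x^{(l)}$ solve $\mathrm{LP}_{B^l}$, and put each client $i$ in $S_l$ independently with probability $px_i^{(l)}$. Select $S=\bigcup_lS_l$ if $\sum_l|S_l|\le K$, and the empty set otherwise.

Fix $h\le K$ and choose $l$ with $B^{l-1}\le h\le B^l$. Condition on a client $i$ belonging to $S_l$ and being valid. By Markov's inequality, at least $h$ other members of $S_l$ are valid with probability at most $pB^l/h\le B/r$. By Chebyshev's inequality, there are at least $K$ other inclusions with probability at most $K^{-1/3}$.

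When neither event occurs, $S_l\subseteq S$ and $S_l$ has at most $h$ valid members. Its whole delivered utility is then at most the top-$h$ sum of $S$. Therefore
$$\mathbb EF_h(S)\ge p\left(1-\frac Br-K^{-1/3}\right)\mathrm{LP}_{B^l}\ge\frac{1-o(1)}r\,\mathrm{OPT}_h,$$
since $B/r\to0$. Finally, $r=(1+o(1))\ln K/\ln\ln K$. ∎
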